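# Tight Confidence Bounds for the Averaging Process in Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give probabilistic upper and lower bounds for the averaged iterates of online regularized least squares in a reproducing kernel Hilbert space. The main bound controls the $\mathscr L^2$ error and the kernel norm error together. Its variance term is the sum, rather than the product, of the effective dimension and $\log(1/\delta)$. It assumes only a bounded kernel and bounded outputs, and the step size does not depend on the confidence level. We then determine, up to constants, the worst-case kernel norm error for the step sizes $t^{-\theta}$, $\theta\in[0,1)$. This settles an open problem of Yao. The "batch learning" rate $\lambda^{-1}t^{-1/2}\log^{1/2}(1/\delta)$ holds uniformly in $\lambda$ and $t$ if and only if $\theta=0$, and no estimator improves it.

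**Index Terms—** Online learning, averaging process, effective dimension, martingale inequalities, reproducing kernel Hilbert space.

## I. INTRODUCTION

In least squares learning one observes independent examples $z_t=(x_t,y_t)$ from a probability measure $\rho$ on $\mathscr X\times\mathbb R$, and seeks the regression function $f_\rho(x)=\mathbb E[y|x]$. Regularization in a reproducing kernel Hilbert space $\mathscr H_K$ replaces this target by
$$f_\lambda^*=\arg\min_{f\in\mathscr H_K}\ \mathbb E(f(x)-y)^2+\lambda\|f\|_K^2,\qquad\lambda>0.\tag{1}$$
The online algorithm of Smale and Yao [2], and its averaging process [3], are
$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad \bar f_t=\frac1t\sum_{k=1}^tf_k.\tag{2}$$

For $\gamma_t$ of order $t^{-\theta}$, Yao [1] states two bounds on $\|\bar f_t-f_\lambda^*\|_K$ at confidence $1-\delta$:
$$O\big(\lambda^{-2}t^{-1/2}\log^{1/2}(1/\delta)\big)\qquad\text{and}\qquad O\big(\lambda^{-1}t^{-1/2}\delta^{-1/2}\big).$$
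That paper asks whether one can reach $O(\lambda^{-1}t^{-1/2}\log^{1/2}(1/\delta))$, matching batch learning [4]. Batch theory has since become finer, with bounds governed by the effective dimension $\mathcal N(\lambda)$ [5], [6].

Comparable bounds for averaged online algorithms are known in expectation [7]–[10]. Less is known in probability. The tail bound of Bach and Moulines [7] is polynomial and needs bounded kurtosis. The exponential bounds in [11], [12] concern unaveraged iterates. Those in [13], [14] have sharp leading terms, but are finite dimensional and restrict the step size according to the confidence level.

The closest result known to us is due to Pillaud-Vivien, Rudi and Bach [15, Theorem 6]. Write $u=\log(e/\delta)$. For constant steps and $|y-f_\lambda^*(x)|\le B$, it bounds the squared $\mathscr L^2$ sample error by
$$O\left(B^2\,\frac{\mathcal N(\lambda)\,u}{t}+B^2\frac{u^2}{\lambda^2t^2}\right).\tag{3}$$
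Here $B^2$ can be of order $1/\lambda$ even when $y$ is bounded.

Our first result (Theorem A) says that, for constant steps and $u\lesssim\lambda t$,
$$\|\bar f_t-f_\lambda^*\|_\rho^2+\lambda\|\bar f_t-f_\lambda^*\|_K^2\le O\left(\frac{\mathcal N(\lambda)+u}{t}+\frac{u}{\lambda t}\mathcal D(\lambda)\right),$$
where $\mathcal D(\lambda)$ is the approximation error. The theorem also covers every $\theta\in(0,1)$, with one additional term. A variant (Theorem A\*) uses $B$ in place of $\mathcal D(\lambda)$.

Our second result (Theorem B) says that the worst-case value of $\|\bar f_t-f_\lambda^*\|_K$ at confidence $1-\delta$ has exact order
$$\min\left\{\lambda^{-1/2},\ \ \lambda^{-1}t^{-1/2}u^{1/2}+\lambda^{-\frac12-\frac1{1-\theta}}\,t^{-1}\right\}.$$

The proofs use several known tools: the two martingale decompositions of [1], the pathwise energy inequality for the Widrow–Hoff rule [16], [17], martingale bounds involving both quadratic variations [18], [19], and the classical representation of a Hilbert norm by a Gaussian linear form. The new step is to read the energy inequality as a bound on the traces and operator norms of quadratic forms in the output noise. This lets us estimate the trace and the norm of the martingale's covariance separately.

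Section II states the main results. Section III derives their upper bounds from two general theorems. Section IV gives the energy inequality and the decomposition, and Sections V and VI prove the general theorems. Section VII proves the lower bounds and Section VIII concludes. The probabilistic inequalities are in the appendix.

## II. MAIN RESULTS

Let $\mathscr X\subset\mathbb R^n$ be compact and let $K$ be a Mercer kernel. Put $K_x=K(x,\cdot)$ and $\kappa=\max_x\sqrt{K(x,x)}$. Assume $|y|\le M$. We write $\|\cdot\|_\rho$ for the norm of $\mathscr L^2(\rho_{\mathscr X})$. An unmarked norm is the norm of $\mathscr H_K$ or the operator norm. Define
$$L=\mathbb E[K_x\otimes K_x],\qquad A=L+\lambda I,\qquad \|f\|_\lambda^2=\|A^{1/2}f\|^2=\|f\|_\rho^2+\lambda\|f\|_K^2.$$
Then $Af_\lambda^*=\mathbb E[yK_x]$, and $\|f-f_\lambda^*\|_\lambda^2$ is the excess of the objective (1) at $f$. Set
$$\alpha=\frac{\lambda}{\kappa^2+\lambda},\qquad \mathcal N(\lambda)=\operatorname{tr}(LA^{-1})\le\frac1\alpha,$$
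$$\mathcal D(\lambda)=\|f_\lambda^*-f_\rho\|_\rho^2+\lambda\|f_\lambda^*\|_K^2\le M^2.$$
The letters $C,c$ denote positive absolute constants, and $c_\theta>0$ depends only on $\theta$.

In this section, as in [1], we take $f_1=0$ and $\gamma_t=t^{-\theta}/(\kappa^2+\lambda)$ with $\theta\in[0,1)$. Let $\delta\in(0,1)$, $u=\log(e/\delta)$, and
$$\tau=0\quad\text{if }\theta=0,\qquad\qquad\tau=\big\lceil(2/\alpha)^{1/(1-\theta)}\big\rceil\quad\text{if }\theta>0.$$

### A. Probabilistic Upper Bounds with Effective Dimension

**Theorem A.** *If $u\le\alpha t$, then with probability at least $1-\delta$,*
$$\|\bar f_t-f_\lambda^*\|_\lambda^2\le C\big(\mathscr E_{init}(t)+\mathscr E_{samp}(t)\big),$$
*where*
$$\mathscr E_{init}(t)=M^2\,\frac\tau t\left(\frac\tau t+\frac u{\alpha t}\right),\qquad \mathscr E_{samp}(t)=M^2\,\frac{\mathcal N(\lambda)+u}{t}+\frac{u}{\alpha t}\,\mathcal D(\lambda).$$

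The proof is given in Section III.

*Remark 2.1:* For $\theta=0$ the theorem is the oracle inequality
$$\|\bar f_t-f_\rho\|_\rho^2+\lambda\|\bar f_t\|_K^2\le\Big(1+\frac{Cu}{\alpha t}\Big)\mathcal D(\lambda)+CM^2\,\frac{\mathcal N(\lambda)+u}t .$$

When $\mathscr H_K$ approximates $f_\rho$ poorly, the following variant can be stronger.

**Theorem A\*.** *Let $\theta=0$ and $\alpha t\ge1$, and suppose $|y-f_\lambda^*(x)|\le B$ almost surely. For every $\delta$, with probability at least $1-\delta$,*
$$\|\bar f_t-f_\lambda^*\|_\lambda^2\le C\left(B^2\,\frac{\mathcal N(\lambda)+u}t+\frac{B^2u^3}{\alpha t^2}+\frac{u\lambda\|f_\lambda^*\|_K^2}{\alpha^2t^2}\right).$$
*The exponent $3$ cannot be lowered.*

### B. The Exact Worst-Case Rate

**Theorem B.** *Define*
$$\mathscr R=\frac M{\sqrt\lambda}\min\left\{1,\ \sqrt{\frac u{\alpha t}}+\frac\tau t\right\}.$$

1. *For all $\rho,\lambda,t,\delta$, with probability at least $1-\delta$ we have $\|\bar f_t-f_\lambda^*\|_K\le C\mathscr R$.*
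2. *Let $K(x,x')=xx'$ on $[0,\kappa]$, $\lambda\le\kappa^2$ and $\delta\le1/10$. For every $t$ there is a measure $\rho$ with $|y|\le M$ under which $\|\bar f_t-f_\lambda^*\|_K\ge c_\theta\mathscr R$ with probability greater than $\delta$. When $\theta=0$, this holds for any estimator in place of $\bar f_t$.*

*Remark 2.2:* For $\theta=0$ we obtain the conjectured bound $CM\sqrt{\kappa^2+\lambda}\,\lambda^{-1}\sqrt{u/t}$. This case alone can also be reached by the route suggested in [1], combining Bernstein's inequality [21] with (9) below. For $\theta>0$, the conjectured bound at $t=\tau$ and fixed $\delta$ is too small by a factor of order $\alpha^{-\theta/(2-2\theta)}$. The batch term dominates $\tau/t$ exactly when $t\ge\alpha\tau^2/u$.

*Remark 2.3:* The deterministic example in Section VII also shows that the initial error bound $O(\|f_\lambda^*\|_K/(\lambda t))$ in [1, Theorems B and B\*] cannot hold uniformly in $\lambda$ when $\theta>0$. Lemma A.2 of that manuscript is proved for arguments at least $1$, but its Lemma A.3-2 applies it to smaller arguments. We use neither lemma.

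### C. Comparison with "Batch Learning" and Online Results

Suppose $f_\rho\in\mathscr H_K$, so that $\mathcal D(\lambda)\le\lambda\|f_\rho\|_K^2$, and suppose $\mathcal N(\lambda)=O(\lambda^{-s})$ with $0<s<1$. Take $\theta=0$ and $\lambda=t^{-1/(1+s)}$. Remark 2.1 with $u=\alpha t$ gives
$$\|\bar f_t-f_\rho\|_\rho^2=O\big(t^{-1/(1+s)}\big)$$
with failure probability at most $e^{1-\alpha t}$, where $\alpha t\asymp t^{s/(1+s)}$. This is the minimax rate attained by batch learning [5].

With the same $\lambda$, (3) gives $ut^{-1/(1+s)}+u^2t^{-2s/(1+s)}$. That has the minimax order only for bounded $u$ and $s\ge1/2$.

## III. SLOWLY VARYING STEP SIZES AND GENERAL SEMINORMS

We now allow any deterministic $f_1\in\mathscr H_K$ and any steps satisfying the following condition.

**Step Size Condition.** $\ 0<\gamma_k\le(\kappa^2+\lambda)^{-1}$, $\ 0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le\lambda/2$, and $\gamma_1\lambda t\ge1$.

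Put $b=1/\alpha$, so that $\kappa^2/\lambda\le b\le t$. Unmarked sums run over $1\le k\le t$.

Let $Z\ge0$ be random, and let $R$ be a deterministic polynomial of degree at most four with nonnegative coefficients. We write
$$Z\prec R(u)\quad\text{if}\quad \mathbf{Prob}\{Z>CR(u)\}\le Ce^{-u}\ \text{ for all }u\ge1.$$
Shifting $u$ by $\log C$ then gives $Z\le C'R(\log(e/\delta))$ with probability at least $1-\delta$.

Fix an operator $T$ on $\mathscr H_K$ with $\|Tf\|\le\|f\|_\lambda$ for all $f$, and define
$$\Sigma=TA^{-1}LA^{-1}T^*,\qquad S(u)=t\big(\operatorname{tr}\Sigma+u\|\Sigma\|\big)+bu^2.$$
We have $\|\Sigma\|\le1$. For $T=A^{1/2}$ we have $\operatorname{tr}\Sigma=\mathcal N(\lambda)$.

Let $\sigma$ be such that $\varepsilon=y-f_\rho(x)$ satisfies
$$\mathbb E[e^{s\varepsilon}\,|\,x]\le e^{\sigma^2s^2/2},\qquad s\in\mathbb R.\tag{4}$$
By Hoeffding's lemma one may take $\sigma=M$.

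*Theorem 3.1:* Under the Step Size Condition, for every $h\in\mathscr H_K$,
$$t^2\|T(\bar f_t-\mathbb E\bar f_t)\|^2\prec\sigma^2S(u)+bu\,R_h(u),$$
where
$$R_h(u)=t\|f_\rho-h\|_\rho^2+u\|f_\rho-h\|_\infty^2+t\lambda\|h\|^2+\|f_1-h\|^2/\gamma_1.$$

*Theorem 3.2:* Assume the Step Size Condition and $|y-f_\lambda^*(x)|\le B$. Then, both for $m=u$ and for $m=\|T\|^2/\lambda$,
$$t^2\|T(\bar f_t-\mathbb E\bar f_t)\|^2\prec B^2\big(S(u)+bu^2m\big)+bu\|f_1-f_\lambda^*\|^2/\gamma_1.$$

*Remark 3.3:* Take constant steps, $f_1=f_\lambda^*$ and $\lambda\le\kappa^2$. With the noise covariance bounded by $B^2L$, [15, Theorem 6] bounds the same quantity by a multiple of $B^2(tu\operatorname{tr}\Sigma+bu^2\|T\|^2/\lambda)$. Normalize $T$ so that $\|TA^{-1/2}\|=1$, which gives $\|T\|^2\ge\lambda$. Up to constants, Theorem 3.2 then replaces $u\operatorname{tr}\Sigma$ by $\operatorname{tr}\Sigma+u\|\Sigma\|$, and $\|T\|^2/\lambda$ by $\min\{u,\|T\|^2/\lambda\}$.

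### A. Proofs of the Upper Bounds in Section II

We use (7), (9) and (11) from Section IV.

*Proof of Theorem A:* The hypothesis reads $bu\le t$. Write $\mathcal D=\mathcal D(\lambda)$.

Suppose first that $\theta>0$. For $k\ge\tau$ we have $k^{\theta-1}\le\alpha/2$, and hence
$$\gamma_{k+1}^{-1}-\gamma_k^{-1}\le\lambda/2,\qquad(\lambda\gamma_k)^{-1}\le k/2.\tag{5}$$
Sum (7) with $h=0$ by parts and use (9). This gives
$$\sum_{k\le2\tau}f_k(x_k)^2\le2\tau M^2+\frac{M^2}{\lambda\gamma_{2\tau}}\le3\tau M^2.$$
Each summand is at most $bM^2$, so Lemma A.2-1 yields $\sum_{k\le2\tau}\|f_k\|_\rho^2\prec M^2(\tau+bu)$. Also $\lambda\|f_k\|^2\le M^2$ and $\|f_\lambda^*\|_\lambda\le M$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{k\le2\tau}\|f_k-f_\lambda^*\|_\lambda\Big)^2\prec M^2\tau(\tau+bu)=t^2\mathscr E_{init}(t).\tag{6}$$
This proves the theorem for $t\le2\tau$. For larger $t$ it bounds the contribution of the first $\tau$ iterates.

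Now let $\theta\in[0,1)$ and $t>2\tau$. Put $t'=t-\tau$, and let $\tilde f$ be the average of $f_{\tau+1},\dots,f_t$. Condition on the first $\tau$ examples. The remaining steps satisfy the Step Size Condition with horizon $t'$. This follows from (5) if $\theta>0$, and from $\alpha t\ge1$ if $\theta=0$.

Let $J=\|f_{\tau+1}-f_\lambda^*\|^2/\gamma_{\tau+1}$. Then $J\le b\mathcal D$ if $\theta=0$, and $J\le4M^2\tau$ if $\theta>0$. By (11),
$$t'^2\|\mathbb E\tilde f-f_\lambda^*\|_\lambda^2\le\frac{4J}{\lambda\gamma_{\tau+1}}\le4b^2\mathcal D+16M^2\tau^2.$$
Apply Theorem 3.1 with $T=A^{1/2}$, $h=f_\lambda^*$ and $\sigma=M$. Since $\|f_\rho-f_\lambda^*\|_\infty^2\le2M^2+2b\mathcal D$ and $bu\le t$, we have
$$S(u)\le t(\mathcal N(\lambda)+2u),\qquad buR_h(u)\le4but\mathcal D+2tuM^2+4M^2\tau bu.$$
Add these bounds to (6), use $b^2\le but$, and divide by $t^2$. ∎

*Proof of the bound in Theorem A\*:* Combine (11) with Theorem 3.2 for $T=A^{1/2}$ and $m=u$. Here $\gamma_1^{-1}=\lambda b$. ∎

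*Proof of Theorem B-1:* By (9), the error never exceeds $2M/\sqrt\lambda$. We may therefore assume $u\le\alpha t$ and $\tau\le t$. Theorem A, with $\mathcal N(\lambda)\le1/\alpha$ and $\mathcal D(\lambda)\le M^2$, gives
$$\lambda\|\bar f_t-f_\lambda^*\|_K^2\le CM^2\big(u/(\alpha t)+\tau^2/t^2\big).\qquad∎$$

## IV. ENERGY INEQUALITY AND DECOMPOSITION OF THE ITERATES

The first lemma is a regularized form of the inequality in [16], [17].

*Lemma 4.1:* Run (2) on arbitrary examples with $0<\gamma_k\le(\kappa^2+\lambda)^{-1}$. For $h\in\mathscr H_K$ put $d_k=f_k-h$. Then
$$\frac{\|d_{k+1}\|^2-\|d_k\|^2}{\gamma_k}+d_k(x_k)^2+\lambda\|d_k\|^2\le(y_k-h(x_k))^2+\lambda\|h\|^2.\tag{7}$$
Let $U=\|d_1\|^2/\gamma_1+\sum(y_k-h(x_k))^2+t\lambda\|h\|^2$. Under the Step Size Condition,
$$\sum d_k(x_k)^2\le U,\qquad\lambda\sum\|d_k\|^2\le2U,\qquad\max_{k\le t}\|d_k\|^2\le\gamma_1U.\tag{8}$$

*Proof:* Define $D:\mathscr H_K\to\mathbb R\oplus\mathscr H_K$ by $Df=(f(x_k),\sqrt\lambda f)$, and put $v=(y_k-h(x_k),-\sqrt\lambda h)$. Then $d_{k+1}=d_k-\gamma_kD^*(Dd_k-v)$ and $\gamma_k\|D\|^2\le1$. Therefore
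$$\frac{\|d_{k+1}\|^2-\|d_k\|^2}{\gamma_k}\le-2\langle Dd_k,Dd_k-v\rangle+\|Dd_k-v\|^2=\|v\|^2-\|Dd_k\|^2,$$
which is (7). Summing by parts up to any $j\le t$ gives
$$\frac{\|d_{j+1}\|^2}{\gamma_j}+\sum_{k\le j}\Big(d_k(x_k)^2+\frac\lambda2\|d_k\|^2\Big)\le U,$$
and (8) follows. ∎

With $h=0$, (7) implies $\|f_{k+1}\|^2\le(1-\gamma_k\lambda)\|f_k\|^2+\gamma_kM^2$. Together with $\mathcal D(\lambda)\le M^2$, this shows that for $f_1=0$,
$$\|f_k\|\le M/\sqrt\lambda\ \text{ for all }k,\qquad\|f_\lambda^*\|\le M/\sqrt\lambda.\tag{9}$$

From here through Section VI the Step Size Condition is in force. Set $\gamma_0=\gamma_1$ and
$$w_k(\mu)=\gamma_k\sum_{j=k}^{t-1}\prod_{i=k+1}^j(1-\gamma_i\mu),\qquad0\le k\le t.$$

*Lemma 4.2:* For $\lambda\le\mu\le\kappa^2+\lambda$ we have $0\le w_k(\mu)\le2/\mu$.

*Proof:* All factors are nonnegative and $w_t=0$. By backward induction,
$$\frac{w_k}{\gamma_k}=1+(1-\gamma_{k+1}\mu)\frac{w_{k+1}}{\gamma_{k+1}}\le\frac2{\mu\gamma_{k+1}}-1\le\frac2{\mu\gamma_k}.\qquad∎$$

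Consequently the vectors $\phi_k(x)=Tw_k(A)K_x$ satisfy
$$\|\phi_k(x)\|^2\le4b,\qquad\Big\|\int\phi_k\otimes\phi_k\,d\rho_{\mathscr X}\Big\|\le4.\tag{10}$$
Also $\mathbb Ef_{k+1}-f_\lambda^*=(I-\gamma_kA)(\mathbb Ef_k-f_\lambda^*)$, so
$$t\|\mathbb E\bar f_t-f_\lambda^*\|_\lambda=\gamma_1^{-1}\|w_0(A)(f_1-f_\lambda^*)\|_\lambda\le\frac{2\|f_1-f_\lambda^*\|}{\gamma_1\sqrt\lambda}.\tag{11}$$

By linearity, $f_k=a_k+n_k$. Here $(a_k)$ is algorithm (2) started at $f_1$ with outputs $f_\rho(x_k)$, and $(n_k)$ is algorithm (2) started at $0$ with outputs $\varepsilon_k=y_k-f_\rho(x_k)$.

Given the inputs, $n_k$ is linear in the vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_t)$, so $\mathbb En_k=0$. Write $|\cdot|$ for the Euclidean norm. By (8) with $h=0$, for all $x$, all $k\le t$ and all $\varepsilon\in\mathbb R^t$,
$$\sum_j n_j(x_j)^2\le|\varepsilon|^2,\qquad\sum_j n_j(x)^2\le2b|\varepsilon|^2,\qquad n_k(x)^2\le|\varepsilon|^2.\tag{12}$$
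The first two inequalities bound operator norms of quadratic forms in $\varepsilon$. The third says that the rank-one form $n_k(x)^2$ has trace at most $1$.

## V. PROOF OF THEOREM 3.1

We may assume that $T$ has finite-dimensional range. Indeed, replacing $T$ by $PT$, with $P$ a finite-rank orthogonal projection, increases none of our bounds, and we can let $P$ increase to $I$.

Let $g$ be a standard Gaussian vector in the range of $T$, independent of the examples. Let $\mathbb E_k$ denote conditional expectation given $g,z_1,\dots,z_{k-1}$. A standard normal variable $\omega$ satisfies $\mathbf{Prob}\{\omega^2>s\}\le e^{-s/2}$, and hence
$$\mathbb E(\omega^2-s)_+\le2e^{-s/2},\qquad s\ge0.\tag{13}$$

Theorem 3.1 follows by adding the next two propositions, the second with $F=f_\rho$.

### A. The Noise Part

*Proposition 5.1:* For any i.i.d. pairs $(x_k,\varepsilon_k)$ satisfying (4), with $x_k\sim\rho_{\mathscr X}$,
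$$\Big\|T\sum n_k\Big\|^2\prec\sigma^2S(u).$$

*Proof:* By scaling take $\sigma=1$. Put $\phi(x)=TA^{-1}K_x$ and $\psi_k=\langle g,\phi(x_k)\rangle$. Then $\|\phi(x)\|^2\le b$ and $\mathbb E[\phi(x)\otimes\phi(x)]=\Sigma$.

The recursion $n_{k+1}=(1-\gamma_k\lambda)n_k+\gamma_k(\varepsilon_k-n_k(x_k))K_{x_k}$ gives
$$\sum n_k=\sum w_k(\lambda)\big(\varepsilon_k-n_k(x_k)\big)K_{x_k}.$$
Moreover $Ln_k=\mathbb E_k[n_k(x_k)K_{x_k}]$. Writing $T=TA^{-1}(L+\lambda I)$, we obtain
$$\Big\langle g,T\sum n_k\Big\rangle=\sum\zeta_k\psi_k-\sum(X_k-\mathbb E_kX_k),\tag{14}$$
where
$$X_k=n_k(x_k)\psi_k,\qquad\zeta_k=\big(1-\lambda w_k(\lambda)\big)n_k(x_k)+\lambda w_k(\lambda)\varepsilon_k.$$
By Lemma 4.2 and (12), $|\zeta|\le3|\varepsilon|$.

Fix $u\ge1$. Each probabilistic estimate below fails with probability at most $Ce^{-u}$.

*Step 1: the variables $\psi_k$.* Let $\Delta=\sum(\psi_k^2-4bu)_+$. Given $x_k$, the variable $\psi_k$ is centered normal with variance $\|\phi(x_k)\|^2\le b$. So (13) gives $\mathbb E\Delta\le2e^{-2u}t\operatorname{tr}\Sigma$, and Markov's inequality gives $\Delta\le2e^{-u}t\operatorname{tr}\Sigma$.

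Clearly $\max_k\psi_k^2\le4bu+\Delta$. Lemma A.2-1, applied to $\min\{\psi_k^2,4bu\}$, gives
$$\sum\psi_k^2\le2t\langle g,\Sigma g\rangle+4bu^2+\Delta.$$
By Lemma A.1, $\langle g,\Sigma g\rangle\le2\operatorname{tr}\Sigma+3u\|\Sigma\|$. Therefore
$$\sum\psi_k^2+u\max_k\psi_k^2\le CS(u).\tag{15}$$

*Step 2: two quadratic forms.* Condition on $g$ and the inputs. As a quadratic form in $\varepsilon$, $(\sum\zeta_k\psi_k)^2$ has trace at most $9\sum\psi_k^2$. By (12), the form $\sum X_k^2$ has trace at most $\sum\psi_k^2$ and norm at most $\max_k\psi_k^2$. Lemma A.1 and (15) give
$$\Big(\sum\zeta_k\psi_k\Big)^2\le CuS(u),\qquad\sum X_k^2\le CS(u).\tag{16}$$

It remains to bound $\sum\mathbb E_kX_k^2=\langle g,Vg\rangle$, where
$$V=\int\Gamma(x)\,\phi(x)\otimes\phi(x)\,d\rho_{\mathscr X}(x),\qquad\Gamma(x)=\sum n_k(x)^2.$$

*Step 3: the norm of $V$.* For fixed $x$, the form $\Gamma(x)$ has trace at most $t$ and norm at most $2b$. By Lemma A.1, $\mathbf{Prob}\{\Gamma(x)>2t+6bs\}\le e^{-s}$ for all $s>0$. Thus $\mathbb E(\Gamma(x)-2t-12bu)_+\le6be^{-2u}$. Now
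$$\|V\|\le(2t+12bu)\|\Sigma\|+\int(\Gamma(x)-2t-12bu)_+\|\phi(x)\|^2d\rho_{\mathscr X}(x).$$
By Fubini's theorem and Markov's inequality, the integral is at most $6be^{-u}\operatorname{tr}\Sigma$. Since $b\le t$ and $\|\Sigma\|\le1$, we conclude that $u\|V\|\le CS(u)$.

*Step 4: the trace of $V$.* By (12) and Lemma A.1, $\mathbb E(n_k(x)^2-5u)_+\le3e^{-u}$ for each fixed $x$. Markov's inequality then gives
$$\sum\int(n_k(x)^2-5u)_+\|\phi(x)\|^2d\rho_{\mathscr X}(x)\le3t\operatorname{tr}\Sigma.$$
Apply Lemma A.2-1 to the variables $\min\{n_k(x_k)^2,5u\}\|\phi(x_k)\|^2\in[0,5bu]$. Together with the last display, this yields
$$\operatorname{tr}V\le2\sum n_k(x_k)^2\|\phi(x_k)\|^2+10bu^2+3t\operatorname{tr}\Sigma.$$
The sum on the right is a quadratic form in $\varepsilon$ with norm at most $b$ and trace at most $\sum\|\phi(x_k)\|^2$. By Lemma A.2-1, $\sum\|\phi(x_k)\|^2\le2t\operatorname{tr}\Sigma+bu$. Lemma A.1 now gives $\operatorname{tr}V\le CS(u)$.

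*Step 5: conclusion.* The operator $V$ is independent of $g$. So Lemma A.1 gives
$$\sum\mathbb E_kX_k^2\le2\operatorname{tr}V+3u\|V\|\le CS(u).$$
By (14), (16) and Lemma A.2-2 applied to $\pm X_k$, we get $\langle g,T\sum n_k\rangle^2\prec uS(u)$. Lemma A.3 finishes the proof. ∎

### B. The Noiseless Part

*Proposition 5.2:* Let $(a_k)$ be algorithm (2) with deterministic $a_1$ and outputs $F(x_k)$, where $F$ is bounded and measurable. For $h\in\mathscr H_K$ and $\xi=F-h$,
$$\Big\|T\sum(a_k-\mathbb Ea_k)\Big\|^2\prec bu\Big(t\|\xi\|_\rho^2+u\|\xi\|_\infty^2+t\lambda\|h\|^2+\frac{\|a_1-h\|^2}{\gamma_1}\Big).$$

*Proof:* Put $d_k=a_k-h$ and $\chi_k=(\xi(x_k)-d_k(x_k))K_{x_k}$. As in [1, Section IV],
$$a_{k+1}-\mathbb Ea_{k+1}=(I-\gamma_kA)(a_k-\mathbb Ea_k)+\gamma_k(\chi_k-\mathbb E_k\chi_k).$$
It follows that
$$T\sum(a_k-\mathbb Ea_k)=\sum(X_k-\mathbb E_kX_k),\qquad X_k=(\xi(x_k)-d_k(x_k))\phi_k(x_k).\tag{17}$$
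By (10),
$$\|X_k\|^2\le8b\big(\xi(x_k)^2+d_k(x_k)^2\big),\qquad\|\mathbb E_k[X_k\otimes X_k]\|\le8b\|\xi\|_\rho^2+8\kappa^2\|d_k\|^2.$$
By (8), the sum of all these quantities is at most $Cb(U+t\|\xi\|_\rho^2)$, where
$$U=\|d_1\|^2/\gamma_1+\sum\xi(x_k)^2+t\lambda\|h\|^2.$$
Lemma A.2-1 gives $\sum\xi(x_k)^2\prec t\|\xi\|_\rho^2+u\|\xi\|_\infty^2$. Now apply Lemma A.2-3. ∎

## VI. REVERSED MARTINGALE AND PROOF OF THEOREM 3.2

The residual $\xi_k=y_k-f_\lambda^*(x_k)$ need not be centered given $x_k$, so we use the reversed decomposition of [1], [2]. Keep $T$ and $g$ as in Section V. Define
$$P_k=I-\gamma_k(K_{x_k}\otimes K_{x_k}+\lambda I),\qquad G_k=\gamma_k\sum_{j=k}^{t-1}P_j\cdots P_{k+1},\qquad\Phi_k=TG_kK_{x_k},$$
where an empty product is $I$. Then $\|G_k\|\le w_k(\lambda)\le2/\lambda$. For every $\varepsilon\in\mathbb R^t$ we have $T\sum n_k=\sum\varepsilon_k\Phi_k$.

*Lemma 6.1:* For $u\ge1$,
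$$\mathbf{Prob}\{\|\Phi_k\|^2>576\,bu\}\le e^{-u}\,\frac{\mathbb E\|\Phi_k\|^2}{4b}.$$

*Proof:* Let $(n_j)$ correspond to the $k$-th unit vector $\varepsilon$, so that $\Phi_k=T\sum_jn_j$. Put $X_j=n_j(x_j)\phi_j(x_j)$. The computation leading to (17) shows that $\Phi_k=Z_t$ for the martingale
$$Z_i=\phi_k(x_k)-\sum_{j=k+1}^i(X_j-\mathbb E_jX_j),\qquad k\le i\le t.$$
By (8), (10) and (12), we have $\|Z_k\|\le2\sqrt b$, the increments have norm at most $4\sqrt b$, and
$$\sum_j\big(\|X_j\|^2+\|\mathbb E_j[X_j\otimes X_j]\|\big)\le12b.$$

Let $\nu$ be the first $i$ with $\|Z_i\|>2\sqrt b$. Doob's inequality gives $\mathbf{Prob}\{\nu\le t\}\le\mathbb E\|\Phi_k\|^2/(4b)$, and on this event $\|Z_\nu\|\le6\sqrt b$. Conditionally on $\nu=i$, Lemma A.2-3 gives $\|Z_t-Z_i\|\le18\sqrt{bu}$ with probability at least $1-e^{-u}$. Since $(6+18)^2=576$, the lemma follows. ∎

*Proof of Theorem 3.2:* We have
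$$f_{k+1}-f_\lambda^*=P_k(f_k-f_\lambda^*)+\gamma_k(\xi_kK_{x_k}-\lambda f_\lambda^*),\qquad\mathbb E[\xi_kK_{x_k}]=\lambda f_\lambda^*.$$
The homogeneous part is algorithm (2) with zero outputs, started at $f_1-f_\lambda^*$. Proposition 5.2 with $F=h=0$ bounds its fluctuation by the last term of the theorem.

The remaining part is the centered vector $Y=\sum TG_k(\xi_kK_{x_k}-\lambda f_\lambda^*)$. Let $\mathbb E_k'$ denote conditional expectation given $g,z_{k+1},\dots,z_t$, and put $\Psi_k=\langle g,\Phi_k\rangle$. Then
$$\langle g,Y\rangle=\sum\big(\xi_k\Psi_k-\mathbb E_k'[\xi_k\Psi_k]\big).$$

Given the inputs, $Q=\sum\Psi_k^2$ has the same law as $\|\sum\omega_k\Phi_k\|^2$ with independent standard normal $\omega_k$. Indeed, the two Gaussian quadratic forms have the same nonzero eigenvalues. Proposition 5.1 with $\varepsilon_k=\omega_k$ therefore gives
$$Q\prec S(u),\qquad\sum\mathbb E\|\Phi_k\|^2=\mathbb EQ\le CS(1).$$

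Let $v=1152\,bu$ or $v=4b\|T\|^2/\lambda$. In both cases
$$\mathbb E\big[\|\Phi_k\|^2\mathbf 1\{\|\Phi_k\|^2>v\}\big]\le Ce^{-u}\,\mathbb E\|\Phi_k\|^2.$$
In the first case this follows by integrating Lemma 6.1. In the second case the left side vanishes. Combining this with (13) gives $\mathbb E(\Psi_k^2-2uv)_+\le Ce^{-u}\mathbb E\|\Phi_k\|^2$.

Apply Markov's inequality to $\sum\mathbb E_k'(\Psi_k^2-2uv)_+$, and apply Lemma A.2-1 in reversed time to $\min\{\Psi_k^2,2uv\}$. With probability at least $1-2e^{-u}$,
$$\sum\mathbb E_k'\Psi_k^2\le2Q+4u^2v+CS(1).$$
Since $|\xi_k|\le B$, Lemma A.2-2 in reversed time gives $\langle g,Y\rangle^2\prec uB^2(S(u)+bu^2m)$. Lemma A.3 finishes the proof. ∎

## VII. LOWER BOUNDS

Take $K(x,x')=xx'$, and rescale so that $\kappa=M=1$ and $\lambda\le1$. Identify $f\in\mathscr H_K$ with its slope. Then $\|f\|_K=|f|$ and $f_\lambda^*=\mathbb E[xy]/(\mathbb Ex^2+\lambda)$.

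*Proof of Theorem B-2:* It suffices to treat the two terms of $\mathscr R$ separately.

*The sample term.* For $s\in[0,1]$, let $\rho_s$ give mass $\lambda(1+s)/4$ to $(1,0)$, mass $1/2$ to $(\sqrt\lambda,1)$, and the remaining mass to $(0,0)$. Under $\rho_s$,
$$f_\lambda^*=\frac2{(7+s)\sqrt\lambda}.$$
The targets for $\rho_0$ and $\rho_s$ thus differ by at least $s/(28\sqrt\lambda)$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(\rho_s\|\rho_0)\le\lambda s^2/2$.

Any test between two measures errs, under one of them, with probability at least $\frac14e^{-\mathrm{KL}}$ [22, Theorem 2.2]. Choose $s=\min\{1,\sqrt{u/(2\lambda t)}\}$. Then any estimator has error at least $s/(56\sqrt\lambda)$ with probability at least $\frac14e^{-u/4}$, under $\rho_0$ or under $\rho_s$. This probability exceeds $\delta=e^{1-u}$ when $\delta\le1/10$. Finally, $\lambda\le2\alpha$ implies $s\ge\frac12\min\{1,\sqrt{u/(\alpha t)}\}$.

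*The initial term, for $\theta>0$.* Let $\rho$ be the point mass at $(\sqrt\lambda,1)$. Then $f_\lambda^*=1/(2\sqrt\lambda)$ and
$$f_\lambda^*-f_k=f_\lambda^*\prod_{i<k}(1-2\alpha i^{-\theta})\ge0.$$
The product is at least $1-2\alpha(k-1)^{1-\theta}/(1-\theta)$. This is at least $1/2$ for $k-1\le c_\theta\tau$. Hence
$$|\bar f_t-f_\lambda^*|\ge\frac1{4\sqrt\lambda}\min\{1,c_\theta\tau/t\}.\qquad∎$$

*Proof that the exponent in Theorem A\* is sharp:* Let $1\le v\le\sqrt t/4$, and put $\lambda=2/t$, $q=v/t$ and $q'=q/(1-q)$. Let $\rho$ give mass $q$ to $(1,-1)$ and mass $1-q$ to $(q',1)$. Then $f_\lambda^*=0$, $B=1$, $\mathcal N(\lambda)\le1$ and $1\le\alpha t\le2$.

With probability $(1-q)^t\ge e^{-2v}$, only the second point is observed. On that event $f_{k+1}=(1-a)f_k+\gamma_1q'$, with $a=\gamma_1(q'^2+\lambda)\le3/t$. Thus $f_k\ge c(k-1)q$ for $k\le t$, and
$$\|\bar f_t\|_\rho^2\ge q\bar f_t^{\,2}\ge cv^3/t.$$
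Taking $\delta=e^{-3v}$ and letting $v\to\infty$ rules out every exponent below $3$. ∎

## VIII. CONCLUSION AND OPEN PROBLEMS

With a constant step size, the averaging process satisfies an oracle inequality with variance term $(\mathcal N(\lambda)+\log(1/\delta))/t$. It also estimates $f_\lambda^*$ in the kernel norm at the minimax rate, jointly in $\lambda$, $t$ and $\delta$. The steps $t^{-\theta}$ with $\theta>0$ add an unavoidable transient of length of order $\lambda^{-1/(1-\theta)}$.

Two questions remain. We have not identified the best constant in front of $\mathcal N(\lambda)/t$. Also, our proof uses the rank-one structure of the update, and we do not know the right analogue of Theorem 3.1 for the general random positive operators of [1, Section III].

## APPENDIX A: SOME PROBABILISTIC INEQUALITIES

*Lemma A.1 (Hsu–Kakade–Zhang [20]):* Let $\varepsilon$ be a random vector with $\mathbb Ee^{\langle a,\varepsilon\rangle}\le e^{|a|^2/2}$ for all $a$. Let $Q$ be a positive semidefinite matrix. For $s>0$, with probability at least $1-e^{-s}$,
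$$\langle\varepsilon,Q\varepsilon\rangle\le\operatorname{tr}Q+2\sqrt{s\operatorname{tr}Q^2}+2s\|Q\|\le2\operatorname{tr}Q+3s\|Q\|.$$

The next lemma collects standard martingale estimates. For part 2, compare [18], [19].

*Lemma A.2:* Let $(X_k)$ be a finite, adapted, square integrable sequence, and let $\mathbb E_k$ denote conditional expectation given the past before time $k$. Let $u\ge1$ and $v>0$.

1. If $0\le X_k\le v$, then each of the inequalities
$$\sum X_k\le2\sum\mathbb E_kX_k+vu,\qquad\sum\mathbb E_kX_k\le2\sum X_k+2vu$$
holds with probability at least $1-e^{-u}$.
2. If the $X_k$ are real, then
$$\mathbf{Prob}\Big\{\sum(X_k-\mathbb E_kX_k)>\sqrt{2uv},\ \ \sum(X_k^2+\mathbb E_kX_k^2)\le v\Big\}\le e^{-u}.$$
3. If the $X_k$ take values in a Hilbert space and $W=\sum(\|X_k\|^2+\|\mathbb E_k[X_k\otimes X_k]\|)$, then
$$\mathbf{Prob}\Big\{\Big\|\sum(X_k-\mathbb E_kX_k)\Big\|>5\sqrt{uv},\ \ W\le v\Big\}\le e^{-u}.$$

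*Proof:* 1. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So the exponentials of $\sum(X_k-2\mathbb E_kX_k)/v$ and of $\sum(\frac12\mathbb E_kX_k-X_k)/v$ have mean at most $1$. Apply Markov's inequality.

2\. For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Hence
$$\mathbb E\exp\Big(s\sum(X_k-\mathbb E_kX_k)-\frac{s^2}2\sum(X_k^2+\mathbb E_kX_k^2)\Big)\le1.$$
Take $s=\sqrt{2u/v}$ and apply Markov's inequality.

3\. Let $Y_j=\sum_{k\le j}(X_k-\mathbb E_kX_k)$ and $r=5\sqrt{uv}$. Let $\nu$ be the first $j$ with $\|Y_j\|>r$, and put $X_k'=\langle Y_{k-1},X_k\rangle\mathbf 1\{k\le\nu\}$. On the event in question, $\sum(X_k'^2+\mathbb E_kX_k'^2)\le r^2v$. Since $\|\mathbb E_kX_k\|^2\le\|\mathbb E_k[X_k\otimes X_k]\|$, expanding the square gives
$$r^2<\|Y_\nu\|^2\le2v+2\sum(X_k'-\mathbb E_kX_k').$$
The last sum therefore exceeds $11uv>\sqrt{2ur^2v}$. Apply part 2. ∎

*Lemma A.3:* Let $Y$ be a random vector in a Euclidean space and $g$ an independent standard Gaussian vector. If $\langle g,Y\rangle^2\prec uR(u)$ for a polynomial $R$, then $\|Y\|^2\prec R(u)$.

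*Proof:* Integrating the tail bound gives $(\mathbb E|\langle g,Y\rangle|^{2q})^{1/q}\le CqR(q)$ for all $q\ge1$. For a standard normal $\omega$, the left side equals
$$(\mathbb E|\omega|^{2q})^{1/q}\,(\mathbb E\|Y\|^{2q})^{1/q},$$
and the first factor is at least $cq$. So $(\mathbb E\|Y\|^{2q})^{1/q}\le CR(q)$. Apply Markov's inequality with $q=u$. ∎
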